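\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hash}{\mathrm{hash}}
\newcommand{\viol}{\mathrm{viol}}

\begin{document}
\title{Constrained MPC over Long Horizons: A Parallel Query Lower Bound and an Equivalence with Small-memory Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An execution time certificate for model predictive control (MPC) bounds in advance the time needed to return a solution or report infeasibility. For horizon $N$, interior-point certificates use about $\sqrt N$ sequential Newton steps, although each step can be parallelized over the horizon. This article asks whether the polynomial dependence on $N$ can be removed for small plants. It studies infeasibility detection at tolerance $N^{-O(1)}$ with stage dimension $w=(\log N)^{O(1)}$. If convex stage constraints are accessed by value and subgradient queries, every randomized algorithm making at most $N^{\log N}$ queries needs more than $N^{0.34}$ parallel rounds. If the constraints are explicit linear inequalities with fixed matrices and time-varying right-hand sides, the problem simulates every computation with polynomial time and polylogarithmic memory, and is itself solvable with those resources. It therefore admits polylogarithmic parallel time with polynomial work if and only if $\mathsf{SC}\subseteq\mathsf{NC}$. Assuming that small-memory programs have no polynomial parallel speedup, no polynomial-work solver for explicit data has parallel time $N^{0.34}\,\mathrm{poly}(w,\log(N/\epsilon))$ for all $w$ and tolerances $\epsilon$. The results are asymptotic, and the gap between the exponents $0.34$ and $1/2$ is not closed.
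\end{abstract}

\section{Introduction}
A real-time MPC controller must know before the next sample whether its optimization problem is feasible, so that it can switch to a backup law. Wu, Xiao, and Braatz \cite{eiqp} give a quadratic programming (QP) solver, EIQP, that detects infeasibility and whose iteration count depends only on the dimension and the tolerance. With horizon $N$ and $w$ variables and constraints per stage, the count is $O(\sqrt{Nw}\log(Nw/\epsilon))$. In their aircraft example, lengthening the horizon eventually makes the solver miss the sampling time. They propose parallelizing the predetermined iterations as future work.

There are reasons to hope for a certificate that is polylogarithmic in $N$. Without inequality constraints, the problem is solved in $O(\log N)$ parallel steps on matrices of order $O(w)$ \cite{nielsen,sarkka}. With constraints, the past and the future still interact only through one state vector. This article shows that the hope fails in a query model, and identifies exactly what it would require for explicit linear constraints. The hard plant is a bank of integrators.

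\subsection{Related work}
Certificates for MPC include data-dependent bounds for first-order methods \cite{richter} and data-independent bounds for interior-point methods (IPMs) \cite{wubraatz,eiqp}. Linear programs of small treewidth can be solved with nearly linear work \cite{dly}, but that algorithm still follows a path of polynomially many steps.

Todd and Ye \cite{toddye} proved an $\Omega(n^{1/3})$ iteration bound for a class of IPMs on linear programs of dimension $n$. Vladu \cite{vladu} attained the exponent $1/3$, up to logarithms, for nonnegatively constrained QPs with symmetric M-matrices. Neither result limits arbitrary parallel algorithms.

Such limits are known in the query model. Nemirovski \cite{nemirovski} and Bubeck et al.\ \cite{bjlls} proved that about $n^{1/3}$ and $n^{1/2}$ rounds, respectively, are needed in dimension $n$. Their functions couple all the variables. Placed inside one stage of polylogarithmic dimension, they give only a polylogarithmic bound.

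For explicit data, linear programming is $\mathsf P$-complete \cite{dlr}, even over a fixed polyhedron \cite{krr}. The usual gate-by-gate encoding can double an error at every gate, so it needs an exponentially small tolerance. Robust encodings of computations come from interactive proofs with space-bounded verifiers \cite{fl,gkr} and from refereed games \cite{fk}. These works do not address the stage dimension or the horizon exponent of a control problem.

\subsection{Contributions}
This article makes the following contributions.
\begin{itemize}
\item[1)] It proves unconditionally that infeasibility detection with black-box convex stage constraints needs more than $N^{0.34}$ rounds. The stage dimension is $(\log N)^{O(1)}$, the tolerance is $N^{-O(1)}$, and $N^{\log N}$ queries are allowed (Theorem~\ref{thm:query}).
\item[2)] It embeds any $T$-step program on $k$ bits in linear MPC with horizon $T^{\rho}k^{O(1)}$, where $\rho<1/0.34$, stage dimension $k^{O(1)}\log T$, and inverse-polynomial tolerance. The embedding is randomized (Theorem~\ref{thm:embed}). Under a sequentiality hypothesis, even a cube-root dependence on the horizon is therefore unattainable with polynomial work (Corollary~\ref{cor:seq}).
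\item[3)] It gives a polynomial-time infeasibility test with $\mathrm{poly}(w,\log(N/\epsilon))$ bits of working memory (Theorem~\ref{thm:memory}). Consequently, for polylogarithmic dimension and precision, polylogarithmic parallel time with polynomial work is possible exactly when $\mathsf{SC}\subseteq\mathsf{NC}$ (Theorem~\ref{thm:iff}).
\end{itemize}

The main tool is an \textit{amplifier}. It joins $R$ linear systems, each of which may double an error, into one system that also at most doubles it. It uses at most $R^\rho$ copies of the given systems and touches each copy only through a small interface. Recursion then gives a tree of systems, which can be traversed along the horizon with a small state.

Several ingredients are borrowed. Low-degree encodings and the line-by-line argument come from \cite{fl,gkr}, and the search for a first disagreement comes from \cite{fk}. The moment constraints are a parity version of those in \cite{sa}. The round-by-round hiding argument follows \cite{nemirovski}, and Theorem~\ref{thm:memory} nests Benders cuts \cite{benders}. The new parts are the selector of Lemma~\ref{lem:selector}, the two-search argument of Lemma~\ref{lem:sound}, and their recursive use.

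\subsection{Notations}
Logarithms are in base two. $[\cdot]$ is the indicator of a statement, and $\E_z$ is a uniform average. \textit{Depth} is parallel time and \textit{work} is the total number of bit operations. $\mathsf{NC}$ is the class decidable with polylogarithmic depth and polynomial work. $\mathsf{SC}$ is the class decidable deterministically with polynomial time and polylogarithmic working memory simultaneously. Randomized algorithms must be correct with probability at least $2/3$.

Let $V$ be a subspace of linear forms on a vector space over $\F_2$. A function is \textit{$V$-measurable} if it depends only on the values of these forms. The \textit{atoms} of $V$ are the $|V|$ nonempty sets obtained by fixing all their values.

\section{Problem formulations}
This article considers the constraints of the linear MPC problem in \cite{eiqp},
\begin{equation}\label{eq:mpc}
x_{n+1}=Ax_n+Bu_n,\qquad E_xx_{n+1}+E_uu_n\le f_n,\qquad n=0,\ldots,N-1,
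\end{equation}
with $x_0$ given and all variables in $[-2,2]$. The numbers of states, inputs, and rows per stage are at most $w$. The tolerance is $\epsilon=2^{-L}$, and the data are multiples of $2^{-L}$ in $[-1,1]$. The \textit{violation} of a point is its largest residual in \eqref{eq:mpc}.

\begin{definition}
Infeasibility detection is the task of distinguishing a feasible instance from one in which every point of the box has violation greater than $\epsilon$.
\end{definition}
Any solver that returns a point of violation at most $\epsilon$, or correctly reports infeasibility, performs this task. The cost function plays no role.

\subsection{Queries and programs}
In the \textit{query model}, the inequalities of stage $n$ are replaced by $g_n(x_{n+1},u_n)\le0$, where $g_n$ is convex and $1$-Lipschitz in the maximum norm. A query names a stage and a point, and receives the value and some subgradient of $g_n$. The queries in one \textit{round} may depend only on earlier rounds. Computation is free.

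A \textit{program} has $k$ Boolean registers, initially zero, and a list of $T$ instructions. Each instruction overwrites one register with a Boolean function of two registers. The program \textit{accepts} if its first register ends at $1$.

\subsection{Systems that carry a bit string}
Let $C$ be a large constant, fixed in Lemma~\ref{lem:amp}, and let $k$ be sufficiently large. Throughout, $o(1)$ refers to $k\to\infty$. Put
\[
\lambda=\lceil C\log k\rceil,\qquad h=\lceil\sqrt\lambda\,\rceil,\qquad d=\lceil\log k/\log h\rceil,\qquad q=2^\ell,
\]
where $\ell$ is the least power of two with $2^\ell\ge\lambda^4$. Then $q\le\lambda^8$. With $Z=\F_q^d$,
\[
|Z|\le qk^{16},\qquad \delta\triangleq dh/q\le\lambda^{-2}.
\]
Choose distinct points $z_1,\ldots,z_k$ in a product grid of side $h$ in $Z$. For $\sigma\in\F_2^k$, let $p_\sigma$ be the polynomial of degree less than $h$ in each variable that equals the $i$th bit of $\sigma$ at $z_i$ and vanishes on the rest of the grid. Each of the $\ell$ bits of $p_\sigma(z)$ is a linear form in $\sigma$. These forms, for $z$ on one axis-parallel line, span a \textit{line space} of dimension at most $h\ell$.

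A \textit{system} is a finite list of homogeneous linear inequalities, where an equation counts as two inequalities. Its variables include the \textit{terminals} $m$, $X_{z,s}$, and $Y_{z,s}$, for $z\in Z$ and $s\in\F_q$. For an assignment $\mathbf v$, let $\viol(\mathbf v)\ge0$ be its largest violation.

\begin{definition}\label{def:carry}
A system carries $\sigma$ to $\sigma'$ with constant $H\ge1$ if:
\begin{itemize}
\item[i)] it has a solution in $[-1,1]$ with $m=1$, $X_{z,s}=[p_\sigma(z)=s]$, and $Y_{z,s}=[p_{\sigma'}(z)=s]$;
\item[ii)] every real assignment $\mathbf v$ and every $z\in Z$ satisfy
\begin{equation}\label{eq:carry}
m-Y_{z,p_{\sigma'}(z)}\le 2\,\E_{z'}\big(m-X_{z',p_\sigma(z')}\big)+H\,\viol(\mathbf v).
\end{equation}
\end{itemize}
\end{definition}

The systems below are built from a family of subspaces, called \textit{views}. The \textit{moment system} of the family has one variable $\mu_\chi$ for each form $\chi$ in some view, including $\chi=0$. These variables define a linear functional by $\cL((-1)^\chi)=\mu_\chi$, with value zero on all other characters. The rows are $\cL(1_\alpha)\ge0$ for all atoms $\alpha$ of all views. They say that $\cL$ is nonnegative on each nonnegative function measurable in one view.

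\begin{lemma}\label{lem:line}
Let $P=p_\Delta$, where $\Delta\in\F_2^k$ is an affine function of the underlying bits. Let $f\ge0$ be $V$-measurable and vanish whenever $P(\bar z)=0$. Suppose that the sum of $V$ and any line space of $P$ lies in a view. Then each solution of the moment system satisfies
\[
\E_z\,\cL\big(f\,[P(z)=0]\big)\le\delta\,\cL(f).
\]
\end{lemma}
\begin{proof}
Let $z^{(i)}$ have the first $i$ coordinates of $z$ and the remaining coordinates of $\bar z$. A nonzero restriction of $P$ to a line has fewer than $h$ roots. Averaging only over the $i$th coordinate therefore gives
\[
\E\,[P(z^{(i)})=0]\le[P(z^{(i-1)})=0]+h/q .
\]
After multiplication by $f$, both sides are measurable in one view, so $\cL$ preserves the inequality. Average over the other coordinates, sum over $i$, and use $f\,[P(z^{(0)})=0]=0$.
\end{proof}
The same argument with a point mass shows that distinct polynomials $p_\sigma$ agree on at most a fraction $\delta$ of $Z$.

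\begin{lemma}\label{lem:gate}
For each instruction $\Phi$, one system of size $k^{O(1)}$ carries every $\sigma$ to $\Phi(\sigma)$ with constant $k^{O(1)}$.
\end{lemma}
\begin{proof}
Use underlying bits $\xi\in\F_2^k$. A view is spanned by the three registers named in $\Phi$, the bits of one $p_\xi(z)$, and one line space. It determines $p_{\Phi(\xi)}(z)$. To the moment system add
\[
m=\cL(1),\qquad X_{z,s}=\cL([p_\xi(z)=s]),\qquad Y_{z,s}=\cL([p_{\Phi(\xi)}(z)=s]).
\]
Evaluation at $\sigma$ proves i).

For ii), put $f=[p_{\Phi(\xi)}(z)\ne p_{\Phi(\sigma)}(z)]$ and $e=\E_{z'}[p_{\xi+\sigma}(z')\ne0]$. If $f=1$, then $p_{\xi+\sigma}$ is nonzero at $z$ or at the grid point of a named register. Split $f$ according to the first such point and apply Lemma~\ref{lem:line} to each part. This gives $(1-\delta)\cL(f)\le\cL(fe)\le\cL(e)$ for every solution.

By Farkas' lemma, $2e-f$ is a nonnegative combination of indicators of atoms. Averaging this identity over $\xi$ bounds the sum of its coefficients by $2\max_V|V|$. Applying the functional of an arbitrary assignment proves \eqref{eq:carry} with $H=2\max_V|V|+6$, where $6$ accounts for the terminal equations.
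\end{proof}

\section{An amplifier with a small interface}
The amplifier will be analyzed by searching for the first time at which a claimed sequence differs from the true sequence. The search appears only in the proof. The system itself does not depend on the true sequence.

\subsection{Searching for a first difference}
Fix positive integers $n_0,n_1$ such that
\begin{equation}\label{eq:a}
\binom{n_0+n_1}{n_1}\ge2^{n_0},\qquad a\triangleq n_1/n_0<5/17.
\end{equation}
They exist by Stirling's formula and continuity, since $(1+a)\log(1+a)-a\log a=1.0006\ldots$ at $a=5/17$.

Let $\nu=2^{n_0g}$ be the largest power of $2^{n_0}$ not exceeding $\lambda^{1/4}$. Put
\[
b=\nu/\ell,\qquad D=\lceil\sqrt\lambda\,\rceil,\qquad\Gamma=\nu^D,\qquad\eta=\lambda^{-2},\qquad R=b^{2DM},
\]
where $M$ is the least integer for which $R\ge2^\lambda$. Then
\begin{equation}\label{eq:sizes}
k^C\le R\le k^{C+o(1)},\qquad R=\Gamma^{(2-o(1))M},\qquad 2DM\le\lambda,\qquad \lambda(\log\lambda)^D=\Gamma^{o(1)}.
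\end{equation}

The underlying bits are now $\xi=(\xi_0,\ldots,\xi_R)$, with $\xi_t\in\F_2^k$. Given a true sequence $\sigma_0,\ldots,\sigma_R$, write
\[
P_t=p_{\xi_t+\sigma_t},\qquad e_t=\E_z[P_t(z)\ne0].
\]
The space spanned by bits of $P_t(z)$ means the span of their linear parts. It does not depend on $\sigma_t$.

Form the $b$-ary tree of intervals with root $(0,R]$ and leaves $(t-1,t]$. A node $v$ has endpoints $l(v)$ and $r(v)$. For a \textit{seed} $z$, the \textit{string} at $v$ consists of the $\nu$ bits of $P_{r(x)}(z)$, as $x$ runs through the children of $v$ from left to right. The search finds the first nonzero bit and moves to the child that supplied it. It stops if the string is zero. It preserves the condition
\[
O_v^z\triangleq[P_{l(v)}(z)=0]\,[P_{r(v)}(z)\ne0]=1,
\]
and under this condition it does not stop before a leaf.

Divide the tree into $M$ \textit{phases} of $2D$ levels. Fix the top node $v$ of a phase. A \textit{route} $j$ is a list of $2D$ bit positions. It determines a path from $v$ to a bottom node $c$, written $j\to c$. Let $\beta_j$ be the product of the bits at these positions, and let $U_j$ list all the bits that precede them in their strings. The search follows the route exactly when
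\[
I_j\triangleq\beta_j[U_j=0]=1 .
\]
Let $I^z_{v,x}$ indicate that the search from $v$ reaches $x$.

For seeds $z,z'$, the \textit{phase space} $S(v,c)$ is spanned by the bits of $P_t(z)$ and $P_t(z')$, where $t$ runs over the endpoints of all children of the $2D$ nodes from $v$ to the parent of $c$. Its dimension is at most $8D\nu=o(\lambda)$. When only one seed occurs, take $z'=z$. Write $f\preceq f'$ if $f'-f$ is a sum of nonnegative functions, each measurable in some $S(v,c)$.

The following \textit{summation rule} will be used. Suppose that each position of a string has a nonnegative weight depending on that string, and that the weights always sum to at most $\gamma$. Then the products of weights along the routes through $i$ levels have sum $\preceq\gamma^i$. Indeed, sum over the last level first. Each difference that arises depends only on strings along one path. The rule remains valid after multiplication by a nonnegative function of the earlier strings. In particular, $\sum_xI^z_{v,x}\preceq1$ on each level.

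\subsection{Small selectors}
Conditioning directly on $I^z_{v,c}$ would require too many copies. This subsection replaces it by a function with a smaller description.

\begin{lemma}\label{lem:round}
There are random functions $\psi_1,\ldots,\psi_\nu:\F_2^\nu\to\{0,\nu^a\}$, each depending on at most $(1+a)\log\nu$ linear forms, with these properties for every string:
\begin{itemize}
\item[i)] $\sum_j\psi_j\le\nu^a$ for every outcome;
\item[ii)] $\E\psi_j=1$ if $j$ is the first nonzero position;
\item[iii)] $\sum_j\E\psi_j\le\Lambda_0\triangleq1+g2^{n_0}$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:a}, the $2^{n_0}$ digits can be assigned distinct words with $n_0$ zeros and $n_1$ ones, in decreasing lexicographic order. Write $j-1$ with $g$ digits and concatenate their words to obtain $c(j)$. This word has length $(1+a)\log\nu$ and contains $a\log\nu$ ones.

For each proper prefix $\omega$ of such a word, let $\Pi_\omega$ be the set of positions whose words begin with $|\omega|+1$ letters that are lexicographically at least $\omega1$. This set is an initial segment. Let $\tau_\omega$ be the sum of a uniformly random subset of the bits in $\Pi_\omega$, independently for different $\omega$. Define
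\[
\psi_j=\nu^a\prod_i\big[\tau_{c(j)_{<i}}=c(j)_i\big].
\]
Two words impose opposite conditions at their first difference, which proves i). On the zero string all $\psi_j$ vanish. Otherwise, let $j^*$ be the first nonzero position. Then $\tau_\omega$ is uniform if $j^*\in\Pi_\omega$ and is zero if not.

For $j=j^*$, exactly the tests asking for $1$ are uniform, which proves ii). For $j<j^*$, the test at the first difference of the two words asks for $1$ and returns $0$. For $j>j^*$, the earlier tests behave as for $j^*$, and all tests from the first difference on are uniform. If that difference lies in digit $i$, then $\E\psi_j\le2^{-n_0(g-i)}$. There are at most $2^{n_0(g-i+1)}$ such positions. Summing over $i$ proves iii).
\end{proof}

\begin{lemma}\label{lem:selector}
There are $S(v,c)$-measurable functions $G^z_{v,c}$ such that
\begin{equation}\label{eq:selector}
G^z_{v,c}\ge I^z_{v,c},\qquad\sum_cG^z_{v,c}\preceq1+4\eta .
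\end{equation}
Each $G^z_{v,c}$ is a sum of nonnegative functions measurable in members of a family $\mathcal C^z(v,c)$. This family is independent of the true sequence, and
\[
\sum_{V\in\mathcal C^z(v,c)}|V|\le\Gamma^{3+3a+o(1)}.
\]
A random construction of these families succeeds with probability $1-o(1)$. A deterministic construction gives the bound $\Gamma^{4+o(1)}$.
\end{lemma}
\begin{proof}
For a bit string $U$ of length at most $2D\nu$ and an element $y$ of a field of characteristic two, put $\hash_y(U)=\sum_iU_iy^i$. This is linear in $U$. If $U\ne0$, it vanishes for at most $2D\nu$ values of $y$.

\textit{Step 1: sampling.} Split each route into upper and lower halves of $D$ levels. Use the superscript $\uparrow$ for quantities of the upper half. Let $Q=\Gamma^{1+a}$, which is a power of two. For each $y\in\F_Q$ and each lower level, independently draw the functions of Lemma~\ref{lem:round}. The same draws serve all nodes and seeds. Let $\psi_{y,j}$ be their product along the lower half of $j$, and let $\bar\psi_j$ be its expectation. Put
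\[
\hat\psi_j=\frac1Q\sum_y\psi_{y,j},\qquad
W_j=\frac1Q\sum_y\beta^\uparrow_j\,[\hash_y(U^\uparrow_j)=0]\,\psi_{y,j}.
\]
For fixed strings, $\Gamma\hat\psi_j$ is binomial with mean $\Gamma\bar\psi_j$. Bernstein's inequality gives
\[
|\hat\psi_j-\bar\psi_j|\le\sqrt{2\lambda\bar\psi_j/\Gamma}+\lambda/\Gamma
\]
except with probability $2\exp(-\lambda)$. There are only $\Gamma2^{D\nu}=2^{o(\lambda)}$ choices of a lower half and its strings. Fix draws for which the bound holds in every case. Then
\begin{equation}\label{eq:pass}
\hat\psi_j\le2\bar\psi_j+2\lambda/\Gamma,\qquad\text{and}\qquad I_j=1\ \Longrightarrow\ |W_j-1|\le\eta .
\end{equation}

\textit{Step 2: total weight.} Pointwise,
\[
W_j\le I^\uparrow_j\hat\psi_j+\frac1Q\sum_y[U^\uparrow_j\ne0]\,[\hash_y(U^\uparrow_j)=0]\,\psi_{y,j}.
\]
Fix the upper half and sum over the $\Gamma$ lower halves. The summation rule gives $\sum\bar\psi_j\preceq\Lambda_0^D$ and $\sum\psi_{y,j}\preceq\Gamma^a$. The sum of the $W_j$ is therefore
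\[
\preceq I^\uparrow_j(2\Lambda_0^D+2\lambda)+2D\nu/\Gamma .
\]
Summing over the $\Gamma$ upper halves yields
\begin{equation}\label{eq:mass}
\sum_jW_j\preceq\Lambda\triangleq2\Lambda_0^D+2\lambda+2D\nu=\Gamma^{o(1)},
\end{equation}
where $\Lambda_0=O(\log\lambda)$ and \eqref{eq:sizes} were used.

\textit{Step 3: checking.} Let $Q'$ be the least power of two that is at least $2D\nu\Lambda/\eta$. Define
\[
F_j=\beta_j\,\E_{y'\in\F_{Q'}}[\hash_{y'}(U_j)=0],\qquad
G^z_{v,c}=\frac1{1-\eta}\sum_{j\to c}W_jF_j .
\]
We have $I_j\le F_j\le I_j+\eta/\Lambda$. By \eqref{eq:pass},
\[
(1-\eta)I_j\le W_jF_j\le(1+\eta)I_j+\eta W_j/\Lambda .
\]
Together with \eqref{eq:mass} and $(1+2\eta)/(1-\eta)\le1+4\eta$, this proves \eqref{eq:selector}.

For a fixed $c$ there are $\ell^{2D}QQ'$ terms, indexed by $(j,y,y')$. Each depends on $2D$ marked bits, two hash values, and $\log Q$ tests. Its space has size at most $2^{2D}Q^2Q'$. The total is $Q^3\Gamma^{o(1)}$, as required. For the deterministic construction, use only Step 3, with $W_j=1$ and $\Lambda=\Gamma^2$.
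\end{proof}

\subsection{Construction and soundness analysis}
Fix a leaf $t$ and seeds $z_0,z,z'$. In each phase on the path to $t$, choose $V_i\in\mathcal C^z$ and $V_i'\in\mathcal C^{z'}$. Define two kinds of spaces.
\begin{itemize}
\item A \textit{context for $t$} is spanned by $V_1,\ldots,V_M$ and the bits of $P_R(z_0)$, $P_0(z)$, and $P_t(z)$.
\item A \textit{view} is spanned by all $V_i,V_i'$, the bits of $P_R(z_0)$, the first phase space on the path, any two further phase spaces on the path, and one line space of any $P_{t'}$.
\end{itemize}
All choices are included, with repetitions allowed. The views have total size $R^{O(1)}$. The sum of a context and a line space lies in a view.

Given systems $S_1,\ldots,S_R$, their \textit{amplification} consists of the moment system of these views, the terminal equations
\[
m=\cL(1),\qquad X_{z,s}=\cL([p_{\xi_0}(z)=s]),\qquad Y_{z,s}=\cL([p_{\xi_R}(z)=s]),
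\]
and a separate copy of $S_t$ for each atom $\alpha$ of each context for $t$. That copy is attached only by the \textit{link equations}
\begin{equation}\label{eq:link}
m^\alpha=\cL(1_\alpha),\qquad X^\alpha_{z,s}=\cL(1_\alpha[p_{\xi_{t-1}}(z)=s]),\qquad Y^\alpha_{z,s}=\cL(1_\alpha[p_{\xi_t}(z)=s])
\end{equation}
for all $z,s$. By Lemma~\ref{lem:selector} and \eqref{eq:sizes}, the number $K$ of copies satisfies
\begin{equation}\label{eq:copies}
R\le K\le R\,|Z|^2q^3\,\Gamma^{(3+3a+o(1))M}\le R^{(5+3a)/2+32/C+o(1)}.
\end{equation}

\begin{lemma}\label{lem:sound}
Suppose that $\cL$ satisfies the moment system and that
\begin{equation}\label{eq:child}
\cL\big(1_\alpha(2e_{t-1}-[P_t(z)\ne0])\big)\ge0
\end{equation}
for every $t$, every atom $\alpha$ of a context for $t$, and every $z$. Then $\cL([P_R(z_0)\ne0])\le2\cL(e_0)$ for every $z_0$.
\end{lemma}
\begin{proof}
The proof compares searches with two independent seeds. They almost always follow the same path, whereas \eqref{eq:child} prevents them from usually ending at the same leaf.

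Put
\[
\phi=[P_R(z_0)\ne0],\qquad\phi^z=\phi\,[P_0(z)=0],\qquad\pi=\cL(\phi),\qquad\pi'=\E_z\cL(\phi^z).
\]
Then $0\le\pi'\le\pi$. For a node $v$ at depth $2Di$, let $G_v^z$ be the product of the $i$ selectors on its path.

An inequality measurable in the bits of $P_R(z_0)$, the first phase space, and two further phase spaces on one path may be multiplied by selectors on that path, at most one per phase and seed. The functional $\cL$ preserves the result, because after expansion of the selectors each term is measurable in a view. All comparisons below are sums of this type.

Let $\kappa=(1+4\eta)^M\le4/3$. Applying \eqref{eq:selector} from the last phase upward gives, at each depth $2Di$,
\begin{equation}\label{eq:total}
\sum_v\cL(\phi\,G^z_v)\le\kappa\pi,\qquad\sum_v\cL(\phi^zG^z_v)\le\kappa\,\cL(\phi^z).
\end{equation}
Also, each selector is at most $1+4\eta$ and is measurable in its phase space. Replacing one factor at a time, we may thus replace a product $G_v^z$ or $G_v^{z'}$ by $\kappa$ in an upper bound. This uses one additional phase space at a time.

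Define
\[
\Psi_i=\E_{z,z'}\sum_{v\text{ at depth }2Di}\cL\big(\phi^zG^z_vG^{z'}_vO^z_vO^{z'}_v\big).
\]

\textit{The root.} At the root,
\[
\phi^zO^zO^{z'}\ge\phi^z-\phi\,[P_0(z')\ne0][P_0(z)=0]-\phi\,[P_R(z)=0]-\phi\,[P_R(z')=0].
\]
Lemma~\ref{lem:line} applies to each subtracted term. Hence
\begin{equation}\label{eq:root}
\Psi_0\ge\pi'-3\delta\pi .
\end{equation}

\textit{One phase.} Fix its top node $v$ and put $\Xi_x=O^z_vO^{z'}_vI^z_{v,x}I^{z'}_{v,x}$. For a bottom node $c$, the search invariant and \eqref{eq:selector} give
\[
G^z_{v,c}G^{z'}_{v,c}O^z_cO^{z'}_c\ge\Xi_c .
\]
If $\Xi_x=1$ above the bottom, both searches choose a child of $x$. If they choose different children, the search choosing the later one sees zero at the right endpoint of the earlier one. Telescoping over $x$ gives
\[
O^z_vO^{z'}_v-\sum_c\Xi_c\preceq\sum_{x\ne v}\Big(I^z_{v,x}[P_{r(x)}(z')=0]+I^{z'}_{v,x}[P_{r(x)}(z)=0]\Big),
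\]
where $x$ ranges over this phase.

Multiply by $\phi^zG^z_vG^{z'}_v$, apply $\cL$, and replace $\phi^z$ by $\phi$ on the right. Replace $G^{z'}_v$ by $\kappa$ in the first term and $G^z_v$ by $\kappa$ in the second. By symmetry,
\[
\Psi_i-\Psi_{i+1}\le2\kappa\,\E_z\sum_v\sum_{x\ne v}\E_{z'}\cL\big(\phi\,G^z_vI^z_{v,x}[P_{r(x)}(z')=0]\big).
\]
The function $\phi\,G^z_vI^z_{v,x}$ does not depend on $z'$ and vanishes when $P_{r(x)}(z)=0$. Apply Lemma~\ref{lem:line} to each term of its expansion. Then use $\sum_{x\ne v}I^z_{v,x}\preceq2D$ and \eqref{eq:total}. The result is $\Psi_i-\Psi_{i+1}\le4\kappa^2D\delta\pi$. Since $2DM\le\lambda$,
\begin{equation}\label{eq:descent}
\Psi_M\ge\Psi_0-4\pi/\lambda .
\end{equation}

\textit{The leaves.} The function $\zeta_t^z=\phi^zG^z_t[P_t(z)\ne0]$ is a nonnegative combination of indicators of atoms of contexts for $t$. By \eqref{eq:child}, $\cL(\zeta_t^z)\le2\cL(\zeta_t^ze_{t-1})$. Moreover, $O^z_tO^{z'}_t\le[P_t(z)\ne0][P_{t-1}(z')=0]$. Thus
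\[
\Psi_M\le\kappa\,\E_z\sum_t\cL\big(\zeta_t^z(1-e_{t-1})\big)\le\frac\kappa2\,\E_z\sum_t\cL(\zeta_t^z)\le\frac{\kappa^2}2\pi'\le\frac89\pi'.
\]
With \eqref{eq:root} and \eqref{eq:descent}, this gives $\pi'\le9(3\delta+4/\lambda)\pi\le\pi/2$. Finally,
\[
\pi=\pi'+\cL(\phi e_0)\le\pi/2+\cL(e_0),
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:amp}
There are constants $C$ and $\rho<50/17$ for which $K\le R^\rho$. If each $S_t$ carries $\sigma_{t-1}$ to $\sigma_t$ with constant $H$, then the amplification carries $\sigma_0$ to $\sigma_R$ with constant $R^{O(1)}H$. Its rows outside the copies are independent of the $S_t$ and $\sigma_t$, and can be listed in time $k^{O(1)}$. With the deterministic selector, the same statements hold with $\rho=4$.
\end{lemma}
\begin{proof}
By \eqref{eq:a}, $(5+3a)/2<50/17$, so the bound on $K$ follows from \eqref{eq:copies} for large $C$. The deterministic selector gives the exponent $3+32/C+o(1)$. Listing the rows requires enumerating $R^{O(1)}=k^{O(1)}$ forms and atoms.

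For Definition~\ref{def:carry} i), let $\cL$ be evaluation at the true sequence. Give a copy its solution from i) if its atom contains that sequence, and give it the zero solution otherwise.

For ii), Lemma~\ref{lem:sound} and Farkas' lemma express $2e_0-[P_R(z_0)\ne0]$ as a nonnegative combination of indicators of atoms of views and the functions in \eqref{eq:child}. Let $V_{\max}=R^{O(1)}$ be the largest size of a view. For large $k$, $\log V_{\max}\le k-2$. Under the uniform distribution on any context atom, $\xi_{t-1}\ne\sigma_{t-1}$ therefore has probability at least $3/4$. The conditional mean of $2e_{t-1}-[P_t(z)\ne0]$ is at least $\frac32(1-\delta)-1\ge\frac14$.

Every function in the combination thus has uniform mean at least $1/(4V_{\max})$. Averaging the identity bounds the sum of its coefficients by $8V_{\max}$.

Now take any assignment with violation $\theta$. By \eqref{eq:carry} and \eqref{eq:link}, its functional is at least $-(H+6)\theta$ on each function in the combination. This proves \eqref{eq:carry} with constant $8V_{\max}(H+6)+6$.
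\end{proof}

\subsection{From a tree of systems to a horizon}
\begin{lemma}\label{lem:horizon}
Let $T=R^J$ with $J\ge1$, and let $\sigma_0=0$. Suppose that $S_t$ carries $\sigma_{t-1}$ to $\sigma_t$ for $1\le t\le T$, with size, coefficients, and constant bounded by $k^{O(1)}$. Then there is a control problem with
\[
A=B=I,\qquad x_0=0,\qquad N=K^J,\qquad w\le k^{O(1)}J,\qquad\epsilon=N^{-O(1)}
\]
that is feasible if the first bit of $\sigma_T$ is $1$. Otherwise every point has violation greater than $\epsilon$. Each stage has the rows of one $S_t$, multiplied by a common scale, and further linear rows independent of all $S_t$ and $\sigma_t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:amp} to consecutive groups of $R$ systems, and repeat $J$ times in all. The result carries $\sigma_0$ to $\sigma_T$ with constant $H=R^{O(J)}=N^{O(1)}$. Its copies form a $K$-ary tree of depth $J$, with copies of the $S_t$ at the leaves. Each node has $k^{O(1)}$ variables. Every row involves one node, or one node and its parent. At the root add
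\[
m=1,\qquad X_{z,s}=[s=0],\qquad Y_{z_1,0}=0 .
\]
If the first bit of $\sigma_T$ is $1$, there is a solution in $[-1,1]$. Otherwise \eqref{eq:carry} at $z_1$ shows that every assignment has violation at least $1/(H+6)$.

Number the leaves from left to right. Let $x_{n+1}$ have $J+1$ blocks, holding the variables of the nodes on the path to leaf $n$. At stage $n$, impose the rows of these nodes and their links. Multiply all these rows by a power of two $\varsigma\ge k^{-O(1)}$ that makes their $\ell_1$-norms at most $1/2$. If leaves $n-1$ and $n$ share an ancestor, impose $\pm u/2\le0$ on the corresponding block of $u_n$.

A solution of the tree system in $[-1,1]$ gives a feasible trajectory. Conversely, take a point with violation at most $\epsilon$. While a node remains on the path, its block moves by at most $3\epsilon$ per stage. Assign each node the value of its block at its first stage. This assignment violates the tree system by at most $3N\epsilon/\varsigma$. It suffices to choose $\epsilon<\varsigma/(3N(H+6))$, which is inverse-polynomial because $k\le N$.
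\end{proof}

\section{Execution time certificates}
\subsection{An unconditional bound on parallel rounds}
\begin{theorem}\label{thm:query}
There is a constant $c$ such that the following holds for all sufficiently large $N$. In the query model with $A=B=I$, dimension at most $(\log N)^c$, and tolerance at least $N^{-c}$, every randomized algorithm for infeasibility detection that makes at most $N^{\log N}$ queries needs more than $N^{0.34}$ rounds in the worst case.
\end{theorem}
\begin{proof}
Take $k=\lceil\log^2N\rceil+6$ and fix successful draws in Lemma~\ref{lem:selector}. Let $J$ be maximal with $K^J\le N$. Since $K$ is polylogarithmic in $N$ and $1/\rho>0.34$,
\[
T=R^J\ge(N/K)^{1/\rho}\ge N^{0.34}+1 .
\]
Let $\sigma_0=0$ and draw $\sigma_1,\ldots,\sigma_T$ independently and uniformly. The system $S_t$ has only terminals. Its \textit{hidden} rows are
\[
m-Y_{z,p_{\sigma_t}(z)}\le2\,\E_{z'}\big(m-X_{z',p_{\sigma_{t-1}}(z')}\big),\qquad z\in Z .
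\]
Its \textit{public} rows are $m,X,Y\ge0$ and $\sum_sX_{z,s}\le m$, each multiplied by $4q$. This system carries $\sigma_{t-1}$ to $\sigma_t$ with constant $1$.

Apply Lemma~\ref{lem:horizon} and append unconstrained stages. Let $g_n$ be the maximum of zero and the residuals of the inequalities of stage $n$. The oracle returns the gradient of a maximal piece, breaking ties in a fixed order with the hidden rows last. Detection amounts to finding the first bit of $\sigma_T$.

Fix a query to a stage containing $S_t$. Let $\theta\ge0$ be the largest violation of its public rows before scaling. The positive part $X^+$ has row sums at most $m'=m+(q+1)\theta\ge0$. Say that the query \textit{hits} $\sigma$ if $\E_zX^+_{z,p_\sigma(z)}>m'/4$. If it does not hit $\sigma_{t-1}$, each hidden residual, before scaling by $\varsigma$, is at most
\[
m'/2-m+\theta\le(q+4)\theta/2\le4q\theta .
\]
The answer is then unchanged by deleting the hidden rows.

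A query hits at most seven strings. Indeed, for eight distinct strings the sum of the eight averages is at most $m'(1+28\delta)\le2m'$, since each pair of polynomials agrees on at most a fraction $\delta$ of $Z$. Eight hits would make that sum exceed $2m'$.

Fix the random bits of the algorithm. Consider a modified run whose oracle, in round $r$, deletes the hidden rows of all $S_t$ with $t>r$. Its queries in round $r$ depend only on $\sigma_1,\ldots,\sigma_{r-1}$. A query to a deleted system therefore hits $\sigma_{t-1}$ with probability at most $7\cdot2^{-k}$. The modified and actual runs differ with probability at most $7/64$.

After at most $T-1$ rounds, the modified output is independent of $\sigma_T$. The actual success probability is thus at most $1/2+7/64<2/3$.
\end{proof}

\begin{remark}
The dimension in Theorem~\ref{thm:query} must grow. For constant $w$ and inverse-polynomial tolerance, querying every $g_n$ on a fine grid takes one round and polynomially many queries.
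\end{remark}

\subsection{Explicit linear MPC}
\begin{theorem}\label{thm:embed}
There is a constant $\rho<50/17$ such that every program with $T\ge2$ instructions and $k\ge2$ registers can be converted into an instance of \eqref{eq:mpc} with
\[
A=B=I,\qquad T\le N\le T^\rho k^{O(1)},\qquad w\le k^{O(1)}\log T,\qquad L=O(\log N).
\]
With probability at least $0.9$, the instance is feasible if the program accepts, and otherwise every point has violation greater than $\epsilon$. The conversion has depth $(k\log T)^{O(1)}$ and work $N(k\log T)^{O(1)}$. With $\rho=4$, it is deterministic.
\end{theorem}
\begin{proof}
Add unused registers if $k$ is below the required constant. Pad the program with identity instructions to length $R^J\le RT$. Apply Lemmas~\ref{lem:gate} and~\ref{lem:horizon} to its sequence of register contents. None of the rows depends on that sequence, and $N=K^J\le(RT)^\rho$.

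To make $E_x,E_u$ time-invariant, include every row that can occur at any stage. There are $k^{O(1)}J$ such rows, since there are $K$ possible links per level and $O(k^3)$ instructions. Switch off a row by setting its entry of $f_n$ to $1$, which makes it redundant on the box. All coefficients are dyadic with $O(\log k)$ bits.

The matrices can be listed sequentially in time $(k\log T)^{O(1)}$. The vectors $f_n$ are computed in parallel, each from the base-$K$ digits of $n$ and $n-1$ and one instruction.
\end{proof}

The \textit{sequentiality hypothesis} states that, for every $\gamma>0$, no randomized algorithm with polynomial work and depth $O(T^{1-\gamma})$ decides acceptance for all $T$-instruction programs with at most $T^\gamma$ registers. It is unproved. It is a worst-case form of the assumptions on iterated functions used for time-lock puzzles and delay functions \cite{rsw,vdf}.

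\begin{corollary}\label{cor:seq}
Under the sequentiality hypothesis, no randomized algorithm with polynomial work performs infeasibility detection for all instances of \eqref{eq:mpc} in depth $N^{0.34}\,\mathrm{poly}(w,L,\log N)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:embed}, it would decide programs with $k\le T^\gamma$ in depth $T^{0.34\rho+O(\gamma)+o(1)}$. A constant number of repetitions restores the success probability. Since $0.34\rho<1$, this contradicts the hypothesis for small $\gamma$.
\end{proof}
In particular, the corollary covers any IPM whose iterations each have polynomial work and depth $\mathrm{poly}(w,L,\log N)$, whatever its step rule or preconditioner.

\subsection{A small-memory converse}
\begin{theorem}\label{thm:memory}
With read-only access to the data, infeasibility detection for \eqref{eq:mpc} can be performed deterministically in time $\mathrm{poly}(N,w,L)$ with $\mathrm{poly}(w,L,\log N)$ bits of working memory.
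\end{theorem}
\begin{proof}
Put $y_n=(x_n,u_{n-1})$. Let $r_n(y_n,y_{n+1})$ be the maximum of zero and all residuals of stage $n$, with the given $x_0$ substituted in $r_0$. It suffices to approximate $\min\sum_nr_n$ over the box within $\epsilon/4$.

Let $s=2w(L+\lceil\log N\rceil)$. Append at least one zero stage, so that the horizon is $s^J\le sN$. For an interval of stages, let $V(y)$ be the minimum of its sum given its two endpoints $y$. A \textit{$\theta$-cut at $y$} is an affine function with slopes in $[-1,1]$ that is at most $V$ on the box and at least $V(y)-\theta$ at $y$. For one stage, a maximal affine piece is a $0$-cut. Fix a power of two $\theta_0$ between $\epsilon/(24sN)$ and $\epsilon/(12sN)$.

Split a longer interval into $s$ parts, and suppose that $\theta$-cuts are available for them. Let $p$ collect the interior junctions, so that $p$ has at most $2sw$ coordinates. Adding the cuts at $(y,p)$ gives an affine minorant $\varphi$ of the sum of the parts' values, with error at most $s\theta$ at that point.

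For a level $t$, run the finite-precision central-cut ellipsoid method \cite[Ch.~3]{gls} in $p$. A center outside the box is cut off by a box inequality. At a center inside, compute $\varphi$. If $\varphi(y,p)\le t$, stop, since $V(y)\le t+s\theta$. Otherwise impose $\varphi(y,\cdot)\le t$.

If the run does not stop, then after $s^{O(1)}$ steps the points of the box satisfying all collected cuts have volume less than that of a cube of side $\theta_0/(4sw)$. The slopes in $p$ are at most $2$. Hence $\min_p\max_i\varphi_i(y,p)>t-\theta_0$, since otherwise such a cube would satisfy the cuts. Include the zero function as a cut, and bisect on $t\in[0,O(sNw)]$ to accuracy $\theta_0$. The collected cuts then satisfy
\[
\min_p\max_i\varphi_i(y,p)\ge V(y)-s\theta-2\theta_0 .
\]

By duality, a linear program of size $s^{O(1)}$ gives convex weights $\omega_i$ for which $\min_p\sum_i\omega_i\varphi_i(y,p)$ equals the left side. The function $y'\mapsto\min_p\sum_i\omega_i\varphi_i(y',p)$ is affine and is a minorant of $V$. Its slopes lie in $[-1,1]$, because each endpoint belongs to only one part. Round the slopes toward zero and lower the constant term, losing at most $\theta_0$. The result is an $(s\theta+3\theta_0)$-cut with $O(s)$ bits per coefficient.

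At the top, $V$ is the desired constant and the error is at most $3\theta_0s^J\le\epsilon/4$. The precision is the same at all levels. Each call makes $s^{O(1)}$ recursive calls and stores $s^{O(1)}$ bits. The total time is $(sN)^{O(1)}$, and the memory is $Js^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:iff}
The following statements are equivalent:
\begin{itemize}
\item[i)] for every constant $c$, infeasibility detection for \eqref{eq:mpc} with $w,L\le(\log N)^c$ has a deterministic algorithm with polylogarithmic depth and polynomial work;
\item[ii)] $\mathsf{SC}\subseteq\mathsf{NC}$.
\end{itemize}
The equivalence remains true if i) is restricted to $A=B=I$ and $\epsilon\ge N^{-c}$.
\end{theorem}
\begin{proof}
For fixed $c$, Theorem~\ref{thm:memory} gives a language in $\mathsf{SC}$ that separates the two kinds of instances. Thus ii) implies i).

Conversely, an $\mathsf{SC}$ machine on an input of length $n$ is simulated by a program with $(\log n)^{O(1)}$ registers and $n\le T\le n^{O(1)}$ instructions. Before each machine step, the program compares the input head position with each of $1,\ldots,n$ and copies the matching input bit, which is written into the instruction. This program can be generated in $\mathsf{NC}$. The deterministic conversion in Theorem~\ref{thm:embed} is then also in $\mathsf{NC}$. It produces an instance with $A=B=I$, $w=(\log N)^{O(1)}$, and $L=O(\log N)$. Thus the restricted form of i) implies ii).
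\end{proof}

\section{Conclusion}
This article shows that a small stage dimension does not by itself make constrained MPC parallel over the horizon. For black-box convex constraints of polylogarithmic dimension, inverse-polynomial tolerance, and at most $N^{\log N}$ queries, infeasibility detection requires more than $N^{0.34}$ rounds. For explicit linear constraints of polylogarithmic dimension and precision, a polylogarithmic-depth, polynomial-work solver exists exactly when $\mathsf{SC}\subseteq\mathsf{NC}$.

The constants in the construction are very large, so it gives no information about running times at present horizon lengths. Two questions remain: \textit{i)} the optimal horizon exponent, for which these lower bounds give $0.34$ and short-step IPMs give $1/2$; \textit{ii)} whether comparable bounds hold for explicit problems with time-invariant right-hand sides.

\begin{thebibliography}{99}
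\bibitem{eiqp} L.~Wu, W.~Xiao, and R.~D. Braatz, ``EIQP: Execution-time-certified and infeasibility-detecting QP solver,'' arXiv:2502.07738, 2025.
\bibitem{nielsen} I.~Nielsen and D.~Axehill, ``An $O(\log N)$ parallel algorithm for Newton step computation in model predictive control,'' in \emph{Proc. IFAC World Congress}, 2014.
\bibitem{sarkka} S.~S\"arkk\"a and \'A.~F. Garc\'ia-Fern\'andez, ``Temporal parallelization of dynamic programming and linear quadratic control,'' \emph{IEEE Trans. Automatic Control}, vol.~68, 2023.
\bibitem{richter} S.~Richter, C.~N. Jones, and M.~Morari, ``Computational complexity certification for real-time MPC with input constraints based on the fast gradient method,'' \emph{IEEE Trans. Automatic Control}, vol.~57, 2012.
\bibitem{wubraatz} L.~Wu and R.~D. Braatz, ``A direct optimization algorithm for input-constrained MPC,'' \emph{IEEE Trans. Automatic Control}, vol.~70, 2025.
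\bibitem{dly} S.~Dong, Y.~T. Lee, and G.~Ye, ``A nearly-linear time algorithm for linear programs with small treewidth,'' in \emph{Proc. STOC}, 2021.
\bibitem{toddye} M.~J. Todd and Y.~Ye, ``A lower bound on the number of iterations of long-step primal-dual linear programming algorithms,'' \emph{Annals of Operations Research}, vol.~62, 1996.
\bibitem{vladu} A.~Vladu, ``Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices,'' arXiv:2504.20619, 2025.
\bibitem{nemirovski} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{Journal of Complexity}, vol.~10, 1994.
\bibitem{bjlls} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{dlr} D.~Dobkin, R.~J. Lipton, and S.~Reiss, ``Linear programming is log-space hard for P,'' \emph{Information Processing Letters}, vol.~8, 1979.
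\bibitem{krr} Y.~T. Kalai, R.~Raz, and O.~Regev, ``On the space complexity of linear programming with preprocessing,'' in \emph{Proc. ITCS}, 2016.
\bibitem{fl} L.~Fortnow and C.~Lund, ``Interactive proof systems and alternating time-space complexity,'' \emph{Theoretical Computer Science}, vol.~113, 1993.
\bibitem{gkr} S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' \emph{Journal of the ACM}, vol.~62, 2015.
\bibitem{fk} U.~Feige and J.~Kilian, ``Making games short,'' in \emph{Proc. STOC}, 1997.
\bibitem{sa} H.~D. Sherali and W.~P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Mathematics}, vol.~3, 1990.
\bibitem{benders} J.~F. Benders, ``Partitioning procedures for solving mixed-variables programming problems,'' \emph{Numerische Mathematik}, vol.~4, 1962.
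\bibitem{rsw} R.~L. Rivest, A.~Shamir, and D.~A. Wagner, ``Time-lock puzzles and timed-release crypto,'' MIT technical report, 1996.
\bibitem{vdf} D.~Boneh, J.~Bonneau, B.~B\"unz, and B.~Fisch, ``Verifiable delay functions,'' in \emph{Proc. CRYPTO}, 2018.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}
\end{document}
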